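\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\St}{\mathcal{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\epsilon}
\newcommand{\ub}{\overline{b}}
\newcommand{\lb}{\underline{b}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Adaptation Time of Mean Field Stochastic Control:\\
A Topological Dichotomy on Expander Networks}
\author{Claude}
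\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field (MF) adaptive control laws steer a large population towards a Nash equilibrium although no agent knows its own dynamics or the distribution of the population's parameters. Their guarantees usually rest on contraction or monotonicity. This paper determines how the adaptation time depends on the population size when no such structure is assumed.

The $N$ agents are heterogeneous nonlinear diffusions on a torus. Their inputs are bounded, enter linearly and act on a known coordinate, and their long run average costs depend continuously on the empirical state distribution. Each agent observes the states of $d$ agents. The population distribution is an unknown member of a known family that is compact in total variation. Accuracy is the expected average Nash gap of the feedbacks chosen at the end of adaptation, in the worst case over the family; deviations during adaptation are not considered.

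Let $\e_*$ be the best accuracy with which MF equilibria can be selected continuously over the family. Suppose that the observation graph is a sufficiently good expander, such as a random $d$-regular graph with $d$ above a constant. Then the optimal time to reach accuracy $\e$ is (i) bounded in $N$ if $\e>\e_*$, and (ii) of order $(\log N)/d$, up to an additive constant, if $0<\e<\e_*$. The lower bound holds for all measurable randomized adaptive laws. Uniqueness of the equilibrium state distribution gives $\e_*=0$. A fold in the set of equilibria can give $\e_*>0$, and then of the order of $\log N$ observed agents are necessary and sufficient for accurate adaptation in bounded time.
\end{abstract}

%=====================================================================
\section{Introduction}

\textit{Overview}

Mean field (MF) theory \cite{HCM,LL} replaces a game among many weakly coupled agents by a fixed point problem for the behaviour of the mass. An agent who knows the distribution of the population's parameters solves this problem and then uses a local feedback. The appeal of the method is that its demands on an agent do not grow with the population size $N$. This paper asks whether that feature survives when the population distribution has to be learned.

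\textit{MF Stochastic Adaptive Control}

Kizilkale and Caines \cite{KC} introduced the following scheme for linear quadratic Gaussian (LQG) agents. Each agent identifies its own dynamics, estimates the population distribution from a random subset of the agents, and solves the MF equations at its estimate. They obtain an $\e$-Nash property, in the limit of infinite time, when the observed subset grows but remains a vanishing fraction of the population. They leave open the rates of convergence and the influence of the size of the observed subset. A contraction hypothesis is central to their argument. It makes the equilibrium a continuous function of the population distribution, so that agents with slightly different estimates aim at nearly the same mass behaviour.

Later guarantees for learning in MF games typically assume contraction, monotonicity or a potential; see \cite{CH,GHXZ,Perrin} and the survey \cite{GL}. For finite state models with a contraction property, Yardim et al.\ \cite{YCGH} show that independent learners need a number of steps that does not grow with $N$, and Benjamin and Abate \cite{BA} add a communication network. Without such structure, computing an equilibrium is PPAD-complete \cite{YGH}. That result does not limit what agents with unrestricted computation can learn. To our knowledge, no necessary and sufficient condition for adaptation in a time independent of $N$ has been given.

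\textit{The Adaptation Time}

We give such a condition, and we find the optimal order of the adaptation time when it fails. The agents are nonlinear diffusions on a torus with bounded inputs and general continuous costs, and each observes the states of $d$ agents. The unknown population distribution $F$ lies in a known compact family. The precise hypotheses are A1 and A2 below. The decisive quantity is the \emph{selection defect} $\e_*$, the smallest worst case Nash gap of a mass behaviour that depends continuously on $F$. Theorem \ref{thm:main} shows the following.
\begin{enumerate}[(i)]
\item If the observation graph has no hubs and $d=N^{o(1)}$, no adaptive law has asymptotic worst case gap below $\e_*$ before a time of order $(\log N)/d$.
\item On sufficiently good expanders, every accuracy above $\e_*$ is reached in bounded time, and every positive accuracy is reached in time $O(1+(\log N)/d)$.
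\end{enumerate}
On these graphs, therefore, adaptation to every accuracy takes a time independent of $N$ exactly when $\e_*=0$ or $d$ is at least of order $\log N$. Our model is a nonlinear, bounded counterpart of that of \cite{KC} and does not contain it. Section \ref{sec:ex} shows that the same obstruction occurs in a scalar LQG model without contraction, for laws with bounded offsets.

The lower bound has a simple mechanism. As long as most agents are nearly independent, the mass behaviour is nearly deterministic, and it is then automatically continuous in $F$. To do better than $\e_*$ the population must break the law of large numbers, and this takes time. The upper bound breaks it on purpose, by amplifying a fluctuation of size $N^{-1/2}$ into a common decision.

\textit{Related Methods}

That continuity obstructs a decision in bounded time is Buridan's principle \cite{Lamport}. Related ideas appear in replicable learning \cite{ILPS,CMY}, where shared randomness removes the obstruction. Coordination failure under precise private information is the subject of global games \cite{CvD,RTZ}. The topological barriers of \cite{MPPS,SFJP} concern continuous deterministic dynamics in a fixed game. Ours concerns a family of games and all measurable laws, and it disappears after a definite time.

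Our concentration estimate adapts the entropy hierarchy of Lacker \cite{Lacker} and of Lacker, Yeung and Zhou \cite{LYZ} to mutual informations and to drifts that are arbitrary bounded functions of the observed paths. It is a continuous time relative of information percolation \cite{PW}. Symmetry breaking in logarithmically many rounds is known in gossip models with freshly sampled neighbours \cite{Doerr,Clementi}, and a similar amplification appears in an example of \cite{YGH}. Here the graph is fixed and messages pass through unknown nonlinear dynamics, so we use an invariant cone argument instead.

\textit{Notation}

The Euclidean and operator norms are written $|\cdot|$. For $z\in\R^N$ we put $\langle z\rangle=N^{-1}\sum_i z_i$ and $\|z\|=|z|/\sqrt N$. The all-ones vector is $\one$, and $\one_S$ is the indicator vector of $S$. The saturation $\phi(z)=\max(-1,\min(1,z))$ acts coordinatewise. For a compact metric space $E$, the set $\Prob(E)$ of probability measures carries the weak metric
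\[
\dist(\nu,\nu')=\sum_{r\ge1}2^{-r}\Big|\int g_r\,d(\nu-\nu')\Big|,
\]
where $(g_r)$ is dense in the unit ball of $C(E)$. Logarithms are natural.

%=====================================================================
\section{Problem Formulation and Control Law Specification}

\subsection{Review of Non-Adaptive MF Stochastic Control}

Let $\T=\R^n/\mathbb{Z}^n$ and let $U$ be the closed unit ball of $\R^m$. Agent $i$ has state $x_i\in\T$, input $u_i\in U$ and dynamics
\begin{equation}\label{eq:dyn}
dx_i=[f_i(x_i)+B_iu_i]\,dt+dw_i,\qquad 1\le i\le N.
\end{equation}
The $w_i$ are independent standard Wiener processes, and the initial states are fixed. The \emph{parameter} of the agent is $\theta_i=(f_i,B_i,L_i)$. For given parameters its long run average cost is
\[
J_i^N=\limsup_{T\to\infty}\frac1T\,\E\int_0^T L_i(x_i,u_i,\mu^N_t)\,dt,
\qquad \mu_t^N=\frac1N\sum_j\delta_{x_j(t)}.
\]

\textbf{A1}: The parameters lie in $\Theta=\Theta_{\rm dyn}\times\Theta_{\rm cost}$. Here $\Theta_{\rm dyn}$ is a set of pairs $(f,B)$, $\Theta_{\rm cost}$ is a set of continuous functions on $\T\times U\times\Prob(\T)$, and both are compact in the uniform norm. Every $f$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, and every $B$ satisfies $|B|\le\ub$ and $|B^\top e_1|\ge\lb>0$.

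\textbf{A2}: The $\theta_i$ are independent of each other and of the noise, with a common distribution $F\in\Fam$. The family $\Fam\subset\Prob(\Theta)$ is compact in total variation.

The last condition in A1 says that every agent can influence the first coordinate of its state. Hypothesis A2 covers bounded families of densities that depend continuously on a compact parameter, as in \cite{KC}. It implies that the weak and total variation topologies coincide on $\Fam$.

A \emph{feedback} is a Borel map $\pi:\T\to\Prob(U)$, the drift and the cost at $x$ being averaged over $\pi(x)$. The \emph{average Nash gap} of feedbacks $\pi_1,\dots,\pi_N$ is
\[
\Gamma^N=\frac1N\sum_{i=1}^N\Big[J_i^N(\pi_i,\pi_{-i})-\inf_{u_i}J_i^N(u_i,\pi_{-i})\Big].
\]
The infimum is over all nonanticipative relaxed controls with access to every parameter and every trajectory.

Under a feedback $\pi$, an agent with parameter $\theta$ has a unique stationary state-input law $\omega(\theta,\pi)\in\Prob(\T\times U)$; see Lemma \ref{lem:occ}. Let $\Omega(\theta)$ be the set of these laws, and put
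\[
\rho(\theta,\mu)=\min_{\omega\in\Omega(\theta)}\int L(x,u,\mu)\,d\omega .
\]
A \emph{mass behaviour} for $F$ is a measure $\nu=F(d\theta)\nu_\theta(dx,du)$ with $\nu_\theta\in\Omega(\theta)$ for $F$-almost all $\theta$. These measures form a compact convex set $\St(F)$. With $\mu_\nu$ denoting the state marginal, define
\[
G(\nu)=\int\big[L(x,u,\mu_\nu)-\rho(\theta,\mu_\nu)\big]\,\nu(d\theta,dx,du).
\]
The function $G$ is continuous on $\Prob(\Theta\times\T\times U)$ and nonnegative on $\St(F)$. Its zeros in $\St(F)$ are the stationary \emph{MF equilibria} for $F$.

\begin{defn}
A \emph{selection} on $V\subset\Fam$ is a continuous map $F\mapsto\nu_F\in\St(F)$ defined on $V$. The \emph{selection defect} is
\[
\e_*=\inf_{\text{selections on }\Fam}\ \max_{F\in\Fam}G(\nu_F).
\]
For $\e>0$, $\kappa(\e)$ is the least number of open subsets of $\Fam$ that cover $\Fam$ and each carry a selection with $G(\nu_F)<\e$.
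\end{defn}

The number $\kappa(\e)$ is an analogue of the genus of a fibre space \cite{Schwarz}. Since $\Fam$ is compact, $\kappa(\e)=1$ if and only if $\e>\e_*$.

\begin{prop}\label{prop:sel}
Let A1 and A2 hold.
\begin{enumerate}[(i)]
\item $\kappa(\e)<\infty$ for all $\e>0$. If $\Fam$ is homeomorphic to a subset of $\R^p$, then $\kappa(\e)\le p+1$.
\item If, for each $F\in\Fam$, all MF equilibria have the same state marginal, then $\e_*=0$.
\end{enumerate}
\end{prop}

The proof is given in Appendix \ref{app:prep}.

\subsection{MF Stochastic Adaptive Control}

Agent $i$ observes a set $Obs_i\subset\{1,\dots,N\}$ of $d=d(N)\ge1$ agents. We write $O_i=Obs_i\cup\{i\}$. The agent knows its own cost $L_i$ and has an independent private random seed. It does not know $(f_i,B_i)$ or $F$.

\begin{defn}
An \emph{adaptive law of duration $T$} specifies, for each $i$, an input $u_i(t)\in U$, $t\le T$, that is a progressively measurable function of $L_i$, the seed, and the paths $x_j$, $j\in O_i$. It also specifies a feedback $\pi_i$ as a jointly measurable function of the state and of this information at time $T$. These functions may depend on $i$, $N$, $\Theta$, $\Fam$ and all the observation sets. The optimal gap and the \emph{adaptation time} are
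\[
\mathcal{E}_N(T)=\inf_{\text{laws of duration }T}\ \sup_{F\in\Fam}\E_F\,\Gamma^N,
\qquad
T_N(\e)=\inf\{T:\mathcal{E}_N(T)\le\e\}.
\]
\end{defn}

Girsanov's theorem gives a unique weak solution of \eqref{eq:dyn} under every such law. The function $\mathcal{E}_N$ is nonincreasing, because agents may wait.

Let $\bA_{ij}=1$ if $j\in Obs_i$ and $\bA_{ij}=0$ otherwise. Put $\bP=\bA/d$ and $\bD=\bP-N^{-1}\one\one^\top$. The lower bound uses the first of the next two hypotheses, and the upper bound uses the second.

\textbf{A3} (no hubs): $|\one^\top\bP^k|\le(k+1)^2\sqrt{N\log N}$ for all $k\ge0$.

\textbf{A4} (expansion): $d\ge d_0$ and $|\bD|\le\lambda_0$.

Here $\lambda_0=\eta_0/(1+2\ub/\lb)$ with $\eta_0=10^{-3}$, and $d_0=d_0(n,\Lambda,\lb,\ub)$ is fixed in Appendix \ref{app:est}. Hypothesis A3 holds whenever $N\ge3$ and every agent is observed by exactly $d$ agents. For large $N$ it follows from A4, by \eqref{eq:powers} below. Both hypotheses hold for natural random observation sets.

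\begin{prop}\label{prop:graphs}
With probability tending to one as $N\to\infty$:
\begin{enumerate}[(i)]
\item the neighbourhoods of a uniformly random $d$-regular graph satisfy A4 if $d_1\le d\le N/2$, where $d_1$ is a constant;
\item independent uniformly random $d$-subsets of $\{1,\dots,N\}$ satisfy A3 for any $d$, and satisfy A4 if $d\ge\lambda_0^{-2}\log N$.
\end{enumerate}
\end{prop}

The proof is given in Appendix \ref{app:prep}. For random observation sets, $T_N(\e)$ refers to the realized sets.

\subsection{The Adaptive Control Law}

\subsubsection{Offline Computation}
A \emph{plan} consists of finitely many feedbacks $\pi^l$ and a continuous probability vector $p=(p_l(F,\theta))_l$ on $\Fam\times\Theta$. It defines the selection
\[
\nu^p_F=F(d\theta)\sum_l p_l(F,\theta)\,\omega(\theta,\pi^l)(dx,du).
\]
Fix $\e>0$ and let $\kappa=\kappa(\e)$. Appendix \ref{app:prep} provides a continuous partition of unity $\chi_1,\dots,\chi_\kappa$ on $\Fam$, plans $p^1,\dots,p^\kappa$ and a number $\e'<\e$ such that
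\begin{equation}\label{eq:plans}
\chi_k(F)>0\quad\Longrightarrow\quad G(\nu_F^{p^k})\le\e'.
\end{equation}
The task of the population is to agree on one index $k$ with $\chi_k(F)>0$.

\subsubsection{Signalling Through the State}
Given an estimate $\hat B_j$, agent $j$ forms $\hat v_j=\lb\,\hat B_j^\top e_1/|\hat B_j^\top e_1|^2\in U$. To \emph{send} a number $s_j\in[-1,1]$ in a slot $[t,t+\delta]$, it applies $s_j\hat v_j$ during the first half of the slot and $-s_j\hat v_j$ during the second half. Its observers use the first coordinate $x_j^1$ of its path, lifted to $\R$, and compute
\[
y_j=\frac{2x^1_j(t+\delta/2)-x^1_j(t)-x^1_j(t+\delta)}{\lb\,\delta}.
\]
By \eqref{eq:dyn},
\begin{equation}\label{eq:channel}
y_j=\beta_js_j+\xi_j+r_j .
\end{equation}
Here $\beta_j=e_1^\top B_j\hat v_j/\lb$ satisfies $|\beta_j|\le\ub/\lb$ and $|\beta_j-1|\le|B_j-\hat B_j|/\lb$. The $\xi_j$ are independent $N(0,1/(\lb^2\delta))$ variables, and
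\begin{equation}\label{eq:resid}
r_j=\frac1{\lb\,\delta}\int_t^{t+\delta/2}e_1^\top\big[f_j(x_j(t'))-f_j(x_j(t'+\delta/2))\big]\,dt' .
\end{equation}
Agent $i$ can compute $(\bP y)_i$.

\subsubsection{Averaging}
In one round of averaging the agents send $s\in[-1,1]^N$ in $M$ consecutive slots of length $\delta'$. They then replace $s$ by $\phi(\bP\bar y)$, where $\bar y$ is the mean of the $M$ outputs. We write $\mathrm{Av}(s)$ for the result of $R$ rounds.

The complete law appears in Table \ref{tab:law}. Its design parameters, namely $\ell$, $M$, $\delta'$, $R$, $r_0$ and two finite nets, depend on $\e$ but not on $N$ or $d$. An agent needs no knowledge of the observation sets of other agents.

\begin{table}[ht]
\fbox{\begin{minipage}{0.96\hsize}
\begin{center}\textbf{Specification of the Adaptive Control Law}\end{center}
\begin{enumerate}[(i)]
\item \emph{Self identification.} Apply the inputs $0,e_1,\dots,e_m$ for one time unit each, and repeat this cycle $\ell$ times. Let $(\hat f_i,\hat B_i)$ minimize
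\[
\int|f(x_i)+Bu_i|^2dt-2\int(f(x_i)+Bu_i)^\top dx_i
\]
over a finite net of $\Theta_{\rm dyn}$. Put $\hat\theta_i=(\hat f_i,\hat B_i,L_i)$.

\item \emph{Population identification.} With $(g_r)$ the test functions on $\Theta$, compute $\hat g^r=\mathrm{Av}\big((g_r(\hat\theta_j))_j\big)$ for $r\le r_0$. Let $\hat F_i$ minimize $\sum_{r\le r_0}2^{-r}|\hat g_i^r-\int g_r\,dF'|$ over $F'$ in a finite net of $\Fam$.

\item \emph{Equilibrium selection.} For $k=1,\dots,\kappa-1$, put $s_i=\phi(2\kappa\chi_k(\hat F_i)-1)$, apply the amplifier to $s$, and call its output $s'$. Let $\sigma_{i,k}$ be the sign of $\mathrm{Av}(s')_i$. Let $k_i$ be the first $k$ with $\sigma_{i,k}=1$, or $\kappa$ if there is none.

\item \emph{Control.} Choose $\pi_i=\pi^l$ with probability $p_l^{k_i}(\hat F_i,\hat\theta_i)$.
\end{enumerate}
\emph{The amplifier.} Let $K=\lceil\log N\rceil$ and $\delta=4/(\lb^2\eta_0^2\min(d,\log N))$. Start from $z^0=s+\eta_0\gamma$, where the $\gamma_i$ are fresh private $N(0,1)$ variables. For $j=0,\dots,K$, send $\phi(z^j)$ in one slot of length $\delta$, obtain the output $y^j$, and set $z^{j+1}=4\bP y^j$. Return $s'=\phi(z^{K+1})$.
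\end{minipage}}
\caption{The adaptive control law}\label{tab:law}
\end{table}

\subsection{Asymptotic Properties of the Adaptation Time}

\begin{thm}\label{thm:main}\emph{Adaptation Time Theorem}

Let A1 and A2 hold.
\begin{enumerate}[(a)]
\item \emph{Lower bound.} Under A3, if $d=N^{o(1)}$ and $0<\alpha<1$, then
\[
\liminf_{N\to\infty}\ \mathcal{E}_N\Big(\frac{\alpha\log N}{2\ub^2d}\Big)\ \ge\ \e_*.
\]
This remains true if agent $i$ is also told the parameters and seeds of all agents in $O_i$.

\item \emph{Upper bound.} For every $\e>0$ there are $C_\e$ and $N_\e$ such that, under A4 and for $N\ge N_\e$, the law of Table \ref{tab:law} satisfies $\sup_F\E_F\Gamma^N\le\e$ and has duration at most
\[
C_\e+C_0\,(\kappa(\e)-1)\,\frac{\log N}{\lb^2d},
\]
where $C_0$ is an absolute constant.

\item \emph{Dichotomy.} Under A4, as $N\to\infty$,
\[
T_N(\e)=O(1)\quad\text{if }\e>\e_*,
\qquad
1+T_N(\e)\asymp1+\frac{\log N}{d}\quad\text{if }0<\e<\e_*.
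\]
The implied constants do not depend on $N$ or $d$.

\item \emph{Plateau.} Under A4, $\mathcal{E}_N(t_N)\to\e_*$ whenever $t_N\to\infty$ and $t_N\le\alpha\log N/(2\ub^2d)$ for some $\alpha<1$.
\end{enumerate}
\end{thm}

For a family with $p$ identifiable real parameters, Proposition \ref{prop:sel} gives $\kappa(\e)-1\le p$. The coefficient of $(\log N)/d$ then lies between $1/(2\ub^2)$ and $C_0p/\lb^2$ for every $\e\in(0,\e_*)$. Parts (a) and (b) and Proposition \ref{prop:graphs}(ii) also give the critical size of independently sampled observation sets.

\begin{cor}
Let A1 and A2 hold, let $0<\e<\e_*$, and let the observation sets be independent uniformly random $d$-subsets. If $d=o(\log N)$, then $T_N(\e)\to\infty$ in probability. If $d\ge\lambda_0^{-2}\log N$, then $T_N(\e)$ is below a constant with probability tending to one.
\end{cor}

The lower bound is a worst case statement about the feedbacks held at a given time. The unfavourable $F$ may depend on the law, the graph, $N$ and the time. The upper bound assumes that the agents follow the law during adaptation. It ignores the cost of computation, and $C_\e$ is not explicit. The case $\e=\e_*$ is not decided.

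The proof of Theorem \ref{thm:main} is assembled in Appendix \ref{app:main}. Part (a) rests on Theorem \ref{thm:chaos}, and part (b) rests on Theorems \ref{thm:est} and \ref{thm:amp}. Both use Proposition \ref{prop:gap}.

%=====================================================================
\section{Convergence Properties of the Estimates and the Amplifier}

\subsection{Convergence of the Parameter Estimates}

Estimation to any prescribed accuracy takes a time independent of $N$.

\begin{thm}\label{thm:est}
Let A1, A2 and A4 hold, and let $\eta>0$. The design parameters can be chosen, independently of $N$ and the graph, so that the following hold for all large $N$ and all $F\in\Fam$.
\begin{enumerate}[(i)]
\item $\E\|\beta-\one\|\le\eta$ and $N^{-1}\sum_i\E\big[\dist(\hat\theta_i,\theta_i)+\dist(\hat F_i,F)\big]\le\eta$.
\item Let $s$ be a random input to the averaging operation. Suppose that $\|s-\sigma\one\|\le1/4$ on an event $H$, where $\sigma$ is a random sign. Then
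\[
N^{-1}\sum_i\Pr\big(H,\ \operatorname{sign}\mathrm{Av}(s)_i\ne\sigma\big)\le\eta.
\]
\end{enumerate}
\end{thm}

\subsection{Convergence of the Amplifier}

Accurate estimates do not produce agreement when $F$ lies near a decision threshold. The amplifier produces agreement wherever the threshold lies.

\begin{thm}\label{thm:amp}
Let A1 and A4 hold. Condition on the past at the start of the amplifier, and suppose that $\|\beta-\one\|\le\eta_0$ and $\|s-c\one\|\le\eta_0$ for some $c\in[-1,1]$. With conditional probability $1-O(N^{-1/2})$, uniformly in these data, there is a sign $\sigma$ such that
\[
\|s'-\sigma\one\|\le1/4,\qquad\text{and}\qquad \sigma=c\ \text{ if }c\in\{-1,1\}.
\]
\end{thm}

Both theorems are proved in Appendix \ref{app:est}.

%=====================================================================
\section{The Principal Asymptotic Results}

\subsection{Asymptotic Behaviour of Population Averages}

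The next result bounds the speed at which any law can break the law of large numbers. We state it on $\R^n$, so that it covers both the lift of \eqref{eq:dyn} and linear dynamics.

Let $\vartheta_1,\dots,\vartheta_N$ be independent random elements of Polish spaces, independent of the noise. Write $X_j^t=(\vartheta_j,x_j|_{[0,t]})$ and $X_S^t=(X_j^t)_{j\in S}$. Consider, with fixed initial states,
\begin{equation}\label{eq:general}
dx_i=[f(\vartheta_i,x_i)+v_i(t)]\,dt+dw_i .
\end{equation}

\begin{thm}\label{thm:chaos}
Let $f$ be measurable and uniformly Lipschitz in $x$. Let $v_i(t)$ be any progressively measurable function of $X^t_{O_i}$ with $|v_i|\le\ub$. If $g_i$ is a measurable function of $X_{O_i}^T$ with $|g_i|\le1$, then
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\frac1N\sum_ig_i\Big)\le\frac1N\Big|\one^\top(\bI+\bA)\,e^{\ub^2T\bA}\Big| .
\end{equation}
Under A3, if $d=N^{o(1)}$ and $T\le\alpha\log N/(2\ub^2d)$ with $\alpha<1$, the right side is at most $N^{-(1-\alpha)/2+o(1)}$.
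\end{thm}

\subsection{Asymptotic Behaviour of the Nash Gap}

To parameters $\theta_i$ and feedbacks $\pi_i$ we associate the empirical mass behaviour
\[
\nu^N=\frac1N\sum_i\delta_{\theta_i}\otimes\omega(\theta_i,\pi_i).
\]

\begin{prop}\label{prop:gap}
Under A1, $\Gamma^N-G(\nu^N)\to0$ as $N\to\infty$, uniformly over all parameters and feedbacks.
\end{prop}

Both results are proved in Appendix \ref{app:chaos}.

The extra information allowed in Theorem \ref{thm:main}(a) has a consequence for certainty equivalence. A scheme of the type in \cite{KC} uses, in the limit of infinite time, only the parameters of the agent itself and of those it observes. Under the hypotheses of part (a), no rule based on that information has asymptotic worst case gap below $\e_*$, however accurate the identification is.

%=====================================================================
\section{Examples}\label{sec:ex}

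\subsection{A Fold with Positive Selection Defect}

Let $n=m=1$ and $dx_i=u_i\,dt+dw_i$. There are three costs,
\[
L_\pm=\mp\cos2\pi x,\qquad L_0=-\Big(\int\cos2\pi x'\,\mu(dx')\Big)\cos2\pi x .
\]
The first two types prefer opposite points of the circle, and the third follows the mass. Take
\[
F_\zeta=\tfrac13\delta_{L_0}+\tfrac23\big(\zeta\delta_{L_+}+(1-\zeta)\delta_{L_-}\big),\qquad0\le\zeta\le1 .
\]
We show that $\e_*>0$.

The stationary means of $\cos2\pi x$ attainable by one agent fill an interval $[-a,a]$ with $a>0$. Put $y(\nu)=a^{-1}\int\cos2\pi x\,d\nu$. In an equilibrium,
\[
y=\tfrac23(2\zeta-1)+\tfrac13y_0,\qquad |y_0|\le1,\qquad y_0=\operatorname{sign}y\ \text{ if }y\ne0 .
\]
Thus $y=-1/6$ occurs only at $\zeta=5/8$, and $y=1/6$ only at $\zeta=3/8$. By compactness there is $\e>0$ such that every $\nu\in\St(F_\zeta)$ with $G(\nu)<\e$ satisfies
\[
\zeta=0\Rightarrow y<-\tfrac16,\qquad
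\zeta=1\Rightarrow y>\tfrac16,\qquad
y=-\tfrac16\Rightarrow\zeta>\tfrac12,\qquad
y=\tfrac16\Rightarrow\zeta<\tfrac12 .
\]
Along a selection with $G<\e$, the function $y$ would equal $-1/6$ at some $\zeta>1/2$ and then equal $1/6$ at a larger $\zeta$. This is impossible, so $\e_*\ge\e$.

A uniform perturbation of size $\eta$ in the three costs changes $\e_*$ by at most $2\eta$. The example is therefore robust, and a small penalty on $u^2$ may be added.

\subsection{An LQG Population Without Contraction}

Consider scalar agents with $dx_i=(-x_i+u_i)dt+dw_i$ and long run average cost rate $q_i(x_i-\mathsf m(x^N))^2+u_i^2$, where $x^N=N^{-1}\sum_jx_j$. The $q_i$ are independent, equal to $4$ with probability $\zeta\in[0,1]$ and to $1/4$ otherwise. The function $\mathsf m$ equals $1$ on $(-\infty,2/3]$, equals $3$ on $[1,\infty)$, and is linear in between.

The agents use $u_i=-\Pi_ix_i+v_i$, with the Riccati gain $\Pi_i=\sqrt{1+q_i}-1$. The offset $v_i$ is any nonanticipative function of their information with $|v_i|\le\ub$, where $\ub$ is an arbitrary constant. At time $T$ each agent fixes a constant offset within the same bound.

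\begin{prop}
Under A3, if $d=N^{o(1)}$ and $T\le\alpha\log N/(2\ub^2d)$ with $\alpha<1$, every sequence of such laws satisfies $\liminf_N\sup_\zeta\E_\zeta\Gamma^N\ge1/225$.
\end{prop}

\begin{IEEEproof}
With a constant offset, both $x_i$ and $u_i$ have stationary mean $y_i=v_i/\sqrt{1+q_i}$, and their variances do not depend on the offset. Up to $O(N^{-1/2})$ and a term independent of the offset, the cost is $q_i(y_i-\mathsf m(\langle y\rangle))^2+y_i^2$. Put $h_i=q_i/(1+q_i)$. Moving $y_i$ to $h_i\mathsf m(\langle y\rangle)$ saves $(1+q_i)(y_i-h_i\mathsf m(\langle y\rangle))^2-O(N^{-1/2})$. By Jensen's inequality,
\[
\Gamma^N\ge\big(\langle y\rangle-\langle h\rangle\,\mathsf m(\langle y\rangle)\big)^2-O(N^{-1/2}).
\]
Theorem \ref{thm:chaos} shows that $\langle y\rangle$ concentrates at $z(\zeta)=\E_\zeta\langle y\rangle$, which is a polynomial in $\zeta$. Also $\langle h\rangle$ concentrates at $h(\zeta)=(1+3\zeta)/5$. Both statements are uniform in $\zeta$.

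It remains to exclude that $|z-h\,\mathsf m(z)|<1/15$ on all of $[0,1]$. That inequality gives $z(0)<2/3$ and $z(1)>1$. Hence $z(\zeta_1)=2/3$ and $z(\zeta_2)=1$ for some $\zeta_1<\zeta_2$. It follows that $h(\zeta_1)>3/5$ and $h(\zeta_2)<16/45$, although $h$ is increasing.
\end{IEEEproof}

%=====================================================================
\section{Conclusion}

For diffusions on a torus with bounded inputs, observed along a good expander, MF adaptation consists of two tasks with different time scales. Estimating the population takes a time independent of its size. Agreeing on an equilibrium is unnecessary at accuracies above $\e_*$, and takes a time of order $(\log N)/d$ below it. For a fixed number of observed agents, the continuous selectability of approximate equilibria is thus the exact condition for adaptation times that do not grow with $N$.

Questions left open include (i) the sharp constant in front of $(\log N)/d$, (ii) the matching upper bound for independently sampled sets with $d=o(\log N)$, and (iii) whether the same time can be achieved by a law that no agent can profitably manipulate during adaptation.

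%=====================================================================
\appendices
\section{}\label{app:prep}

\subsection*{Preparatory Lemmas on Stationary Laws and Plans}

\begin{lem}\label{lem:occ}
Under A1 there are constants $c,C>0$ with the following properties.
\begin{enumerate}[(i)]
\item Under any control, for Borel $E\subset\T$ and $1/2\le s\le1$, the conditional probability of $x(t+s)\in E$ given the past at time $t$ is at least $c\,\mathrm{Leb}(E)^2$.
\item Under any feedback $\pi$, the law of $x(t)$ converges to a unique invariant law. Moreover $\|\omega(\theta,\pi)-\omega(\theta',\pi)\|_{TV}\le C\dist(\theta,\theta')$.
\item $\Omega(\theta)$ is the set of all $\omega\in\Prob(\T\times U)$ such that
\begin{equation}\label{eq:stat}
\int\big[(f(x)+Bu)^\top\nabla h+\tfrac12\operatorname{Tr}\nabla^2h\big]\,d\omega=0\qquad\text{for all }h\in C^2(\T).
\end{equation}
\end{enumerate}
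\end{lem}

\begin{IEEEproof}
(i) Brownian motion on $\T$ lies in $E$ at time $s$ with probability at least $c'\mathrm{Leb}(E)$. By Girsanov's theorem and the Cauchy--Schwarz inequality, the square of that probability is at most $e^{(\Lambda+\ub)^2}$ times the controlled probability.

(ii) One of $E$ and its complement has measure at least $1/2$. By (i), the time-one transition kernel therefore contracts total variation by the factor $1-c/4$. By Girsanov's theorem and Pinsker's inequality, the kernels for $\theta$ and $\theta'$ differ by at most a constant times $\dist(\theta,\theta')$. The invariant laws differ by at most $4/c$ times as much.

(iii) It\^o's formula gives \eqref{eq:stat} for stationary laws. Conversely, let $\omega=\mu(dx)\pi(du|x)$ satisfy \eqref{eq:stat}. The controlled form of Echeverr\'{\i}a's theorem \cite[Theorem 2.2]{KS} states that the martingale problem for the feedback $\pi$ then has a stationary solution with marginal $\mu$. Uniqueness gives $\omega=\omega(\theta,\pi)$.
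\end{IEEEproof}

Part (ii) and A1 show that $\rho$, and hence $G$, is continuous. By (iii), $\nu\in\St(F)$ exactly when its first marginal is $F$ and the integrand of \eqref{eq:stat}, multiplied by any continuous function of $\theta$, has $\nu$-integral zero. So $\St(F)$ is convex, and $\{(F,\nu):F\in\Fam,\ \nu\in\St(F)\}$ is compact.

\begin{lem}\label{lem:plan}
Let $\nu_F$ be a selection on a compact set $V\subset\Fam$, and let $\eta>0$. There is a plan $p$ with $\dist(\nu_F^p,\nu_F)<\eta$ on $V$.
\end{lem}

\begin{IEEEproof}
First let $V=\{F\}$ and write $\nu_F=F(d\theta)\nu_\theta$. By compactness and Lemma \ref{lem:occ}(ii), for each $j$ there are finitely many feedbacks $\pi^l$ such that the laws $\omega(\theta,\pi^l)$ form a $1/j$-net of $\Omega(\theta)$ for every $\theta$. Let $l(\theta)$ be the first index whose law is within $1/j$ of $\nu_\theta$. The theorems of Lusin and Tietze give a continuous probability vector $p(\theta)$ that is the point mass at $l(\theta)$ outside a set of $F$-measure $1/j$. These plans satisfy $\nu_F^p\to\nu_F$ as $j\to\infty$.

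In general, each point of $V$ thus has a plan that is accurate to within $\eta$ on a relative neighbourhood in $V$. Take a finite subcover. Mix the corresponding plans by a partition of unity on $\Fam$, using an arbitrary plan on $\Fam\setminus V$. The bound is preserved because $\dist(\cdot,\nu_F)$ is convex.
\end{IEEEproof}

\subsection*{Proof of Proposition \ref{prop:sel} and of \eqref{eq:plans}}

(i) Fix $F$ and map $\nu\in\St(F)$ to the set of $\nu'\in\St(F)$ with $\int[L(x,u,\mu_\nu)-\rho(\theta,\mu_\nu)]\,d\nu'=0$. This set is convex, and it is nonempty by measurable selection. The correspondence has a closed graph, so the Kakutani--Fan--Glicksberg theorem gives an equilibrium. By Lemma \ref{lem:plan}, some plan has $G(\nu^p_{F'})<\e$ at $F'=F$, and hence for $F'$ near $F$. Compactness gives $\kappa(\e)<\infty$.

In a metric space of covering dimension at most $p$, every open cover has an open refinement that splits into $p+1$ families of pairwise disjoint sets \cite{Ostrand}. Selections on disjoint open sets combine into one selection, so $\kappa(\e)\le p+1$.

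To obtain \eqref{eq:plans}, take a partition of unity whose compact supports lie in the $\kappa$ sets of the cover. Then apply Lemma \ref{lem:plan} on each support.

(ii) The equilibrium state marginal $\mu(F)$ has a compact graph, so it is continuous. Put
\[
\tilde G(F,\nu)=\dist(\mu_\nu,\mu(F))+\int\big[L(x,u,\mu(F))-\rho(\theta,\mu(F))\big]\,d\nu .
\]
This function is continuous, convex in $\nu$, and zero at equilibria. As in (i), there are plans with $\tilde G<\eta$ locally. By convexity, their mixture under a partition of unity has $\tilde G<\eta$ on all of $\Fam$. Then $G\le\eta+2\varrho(\eta)$, where $\varrho$ is a common modulus of continuity of the costs in $\mu$. Let $\eta\to0$. \hfill\IEEEQEDclosed

\subsection*{Proof of Proposition \ref{prop:graphs}}

(i) For a uniformly random $d$-regular graph with $3\le d\le N/2$, all adjacency eigenvalues other than the largest have modulus at most $C\sqrt d$ with probability tending to one. This is proved in \cite{CGJ} for $d\le N^{2/3}$ and in \cite{TY} for larger $d$. Hence $|\bD|\le C/\sqrt d$.

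(ii) The number $N^{-2}|\one^\top\bP^k|^2$ is the probability that two independent $k$-step walks with uniform starting points end at the same agent. Reveal their $2k+2$ positions in order, together with the sets used. Until the first repetition each position is uniform, so $\E|\one^\top\bP^k|^2\le2(k+1)^2N$. By Markov's inequality, A3 fails with probability at most $\sum_k2/((k+1)^2\log N)$, which tends to zero.

The rows of $d\bD$ are independent and centred, with squared norm at most $d$ and covariance at most $(d/N)\bI$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} gives $\Pr(|d\bD|^2\ge td)\le N(e/t)^t$ for $t\ge e$. With $t=\log N$ we obtain $|\bD|^2\le(\log N)/d$ with probability tending to one. \hfill\IEEEQEDclosed

%=====================================================================
\section{}\label{app:est}

We record two facts. Since $\bD\one=0$, induction gives
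\begin{equation}\label{eq:powers}
\bP^R=\one q_R^\top+\bD^R,\qquad q_R^\top=N^{-1}\one^\top\sum_{k<R}\bD^k,\qquad R\ge1 .
\end{equation}
Under A4 it follows that $q_R^\top\one=1$, $|q_R|\le2/\sqrt N$ and $|\bP^R|\le2$. Next, \eqref{eq:resid} gives, for any input,
\begin{equation}\label{eq:rbar}
|r_j|\le\bar r_j:=\frac\Lambda{\lb}\Big((\Lambda+\ub)\delta+\sup_{t\le t'\le t+\delta}|w_j(t')-w_j(t)|\Big).
\end{equation}
The $\bar r_j$ are independent and depend only on the noise. For $\delta\le1$ they satisfy $\E\bar r_j^2\le C\delta$ and $\E\bar r_j^4\le C$.

\subsection*{Proof of Theorem \ref{thm:est}}

\textit{Self identification.} Write $b(x,u)=f(x)+Bu$ for the true drift and $b'$ for a candidate. The maximum of $|b-b'|$ over $x\in\T$ and $u\in\{0,e_1,\dots,e_m\}$ is an equivalent metric on $\Theta_{\rm dyn}$. Up to a term independent of $b'$, the criterion in step (i) equals
\begin{equation}\label{eq:ls}
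\int|b'-b|^2dt-2\int(b'-b)^\top dw_i .
\end{equation}
Suppose that $b'$ is at distance at least $\eta_1$ from $b$. Then, for one of the inputs, $|b'-b|\ge\eta_1/2$ on a ball of radius $\eta_1/(4\Lambda)$. By Lemma \ref{lem:occ}(i), each cycle contributes at least some $c_1=c_1(\eta_1)>0$ in conditional expectation to the first integral.

Choose the net so fine that its nearest point to $b$ contributes at most $c_1/2$ per cycle. After $\ell$ cycles, \eqref{eq:ls} differs from the sum of these conditional expectations by a martingale of variance $O(\ell)$. By Chebyshev's inequality, a candidate at distance at least $\eta_1$ is selected with probability $O(1/\ell)$, uniformly in $\theta_i$. Thus $\E\dist(\hat\theta_i,\theta_i)$, and with it $\E\|\beta-\one\|$, can be made arbitrarily small.

\textit{Averaging.} By \eqref{eq:channel} and \eqref{eq:rbar}, every round, with current input $s$, satisfies
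\[
\E\|\bar y-s\|\le\eta_2:=\E\|\beta-\one\|+(\lb^2M\delta')^{-1/2}+C\sqrt{\delta'} .
\]
The map $\phi$ is nonexpansive and fixes $[-1,1]^N$, a set that $\bP$ preserves. Since $|\bP|\le2$, induction gives
\begin{equation}\label{eq:av}
\E\|\mathrm{Av}(s)-\bP^Rs\|\le2^{R+1}\eta_2 .
\end{equation}

\textit{Population identification.} The variables $g_r(\theta_j)$ are independent, so \eqref{eq:powers} and \eqref{eq:av} give
\[
\E\Big\|\hat g^r-\Big(\int g_r\,dF\Big)\one\Big\|
\le2^{R+1}\eta_2+2\,\E\big\|(g_r(\hat\theta_j)-g_r(\theta_j))_j\big\|+\frac2{\sqrt N}+2^{-R}.
\]
If the net of $\Fam$ has mesh $2^{-r_0}$, the triangle inequality yields
\[
\dist(\hat F_i,F)\le2\sum_{r\le r_0}2^{-r}\Big|\hat g_i^r-\int g_r\,dF\Big|+3\cdot2^{-r_0}.
\]

\textit{Reading the sign.} On $H$ we have $|q_R^\top s-\sigma|\le2\|s-\sigma\one\|\le1/2$. A wrong sign at $i$ therefore requires $|\mathrm{Av}(s)_i-q_R^\top s|\ge1/2$. By \eqref{eq:powers}, \eqref{eq:av} and Markov's inequality, the sum in (ii) is at most $2(2^{R+1}\eta_2+2^{-R})$.

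Choose $r_0$ and $R$ large, then $\delta'$ small, then $M$ large, and finally the self identification accurate enough. This proves both claims. \hfill\IEEEQEDclosed

\subsection*{Proof of Theorem \ref{thm:amp}}

Put $\bar\beta=\ub/\lb$. Fix $d_0$ so large that, for $\min(d,\log N)\ge d_0$, the slot length satisfies
\begin{equation}\label{eq:delta}
\delta\le1,\qquad e^{\Lambda\delta}\le3/2,\qquad15\Lambda\bar\beta\delta\le\eta_0,\qquad\E\bar r_j^2\le\eta_0^2/2 .
\end{equation}
In this proof, superscripts number the slots.

(i) \textit{A good event.} Split $\gamma=\langle\gamma\rangle\one+\gamma^\perp$ and put $\tau=\eta_0\langle\gamma\rangle$. Then $\tau$ is $N(0,\eta_0^2/N)$ and independent of $(\gamma^\perp,w)$. Let $H$ be the event that
\[
\|\gamma^\perp\|\le2,\qquad\|\bP\xi^k\|\le\eta_0,\qquad\|\bar r^k\|\le\eta_0\qquad(0\le k\le K).
\]
It depends only on $(\gamma^\perp,w)$. The coordinates of $\xi^k$ have variance $\eta_0^2\min(d,\log N)/4$, so $\E\|\bP\xi^k\|^2\le\eta_0^2/4$. The map $\xi\mapsto\|\bP\xi\|$ is $2/\sqrt N$-Lipschitz, and Gaussian concentration gives $\Pr(\|\bP\xi^k\|>\eta_0)\le e^{-N/(8\log N)}$. Each of the other conditions fails with probability $O(1/N)$, by Chebyshev's inequality. Hence $\Pr(H^c)=O((\log N)/N)$.

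Fix $(\gamma^\perp,w)$ in $H$. The noise is additive and the drift is Lipschitz, so the entire evolution is now a deterministic function of $\tau$.

(ii) \textit{The agents stay synchronized.} Put $c_0=c+\tau$ and $c_{k+1}=4\langle\phi(z^k)\rangle$. Then $\|z^0-c_0\one\|\le3\eta_0$. With products taken coordinatewise,
\[
z^{k+1}-c_{k+1}\one=4\big[\bD\phi(z^k)+\bP\big((\beta-\one)\phi(z^k)\big)+\bP\xi^k+\bP r^k\big].
\]
For every $\tau$ it follows that
\begin{equation}\label{eq:sync}
\|z^k-c_k\one\|\le24\eta_0\quad(k\le K+1),\qquad|c_{k+1}-4\phi(c_k)|\le96\eta_0\quad(k\le K).
\end{equation}
Suppose that $\sigma c_k\ge1/2$ for a sign $\sigma$ and some $k\le K$. Then $\sigma c_{k'}\ge1$ for all later $k'\le K+1$, and so $\|s'-\sigma\one\|\le24\eta_0<1/4$. If $c=\pm1$ and $|\tau|\le1/2$, this applies with $k=0$ and $\sigma=c$.

It remains to bound the probability that $\tau$ lies in the undecided set
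\[
Z=\{\tau:\ |c_k|<1/2\text{ for }0\le k\le K\}.
\]

(iii) \textit{Undecided evolutions separate.} Let $\tau>\tilde\tau$ belong to $Z$, and mark the second evolution by tildes. Put $D^k=z^k-\tilde z^k$ and $a_k=\langle D^k\rangle$. Let $h_k$ be the $\|\cdot\|$ norm of the vector of distances $|x_j-\tilde x_j|$ between the lifted states at the start of slot $k$. We claim that, for $k\le K$,
\begin{equation}\label{eq:cone}
a_k\ge3^k(\tau-\tilde\tau),\qquad\|D^k\|\le2a_k,\qquad h_k\le8\ub\delta a_k .
\end{equation}
This holds for $k=0$, since $D^0=(\tau-\tilde\tau)\one$ and $h_0=0$. Assume it for some $k<K$.

By Gronwall's inequality, the supremum $Y_j$ of $|x_j-\tilde x_j|$ over slot $k$ is at most $e^{\Lambda\delta}$ times the sum of the initial distance and $\ub\delta|D^k_j|$. With \eqref{eq:resid} and \eqref{eq:delta}, this gives
\begin{equation}\label{eq:hidden}
h_{k+1}\le\|Y\|\le15\ub\delta a_k,\qquad\|r^k-\tilde r^k\|\le(\Lambda/\lb)\|Y\|\le\eta_0a_k .
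\end{equation}

Write $\phi(z_j^k)-\phi(\tilde z_j^k)=\psi_jD_j^k$ with $\psi_j\in[0,1]$, taking $\psi_j=1$ when both arguments lie in $[-1,1]$. Since $|c_k|,|\tilde c_k|<1/2$, \eqref{eq:sync} shows that $\psi_j\ne1$ for a fraction at most $2(48\eta_0)^2$ of the agents. Thus $\|\psi-\one\|\le68\eta_0$ and $\|\beta\psi-\one\|\le69\eta_0$. The difference of the outputs is $W=y^k-\tilde y^k=\beta\psi D^k+r^k-\tilde r^k$, and it satisfies
\[
|\langle W\rangle-a_k|\le69\eta_0\|D^k\|+\eta_0a_k\le139\eta_0a_k,\qquad\|W\|\le(2\bar\beta+1)a_k .
\]
Now $D^{k+1}=4\langle W\rangle\one+4\bD W$, and $\lambda_0(2\bar\beta+1)=\eta_0$. Therefore
\[
\|D^{k+1}-4a_k\one\|\le560\eta_0a_k\le a_k .
\]
This gives $a_{k+1}\ge3a_k$ and $\|D^{k+1}\|\le5a_k\le2a_{k+1}$. By \eqref{eq:hidden}, also $h_{k+1}\le8\ub\delta a_{k+1}$. The claim follows.

(iv) \textit{Conclusion.} By \eqref{eq:sync}, $a_K\le1+48\eta_0\le2$. Hence \eqref{eq:cone} shows that $Z$ has diameter at most $2\cdot3^{-K}\le2/N$. The density of $\tau$ is at most $\sqrt N/\eta_0$, so $\Pr(\tau\in Z)\le2/(\eta_0\sqrt N)$. Adding $\Pr(H^c)$ and $\Pr(|\tau|>1/2)$ completes the proof. \hfill\IEEEQEDclosed

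%=====================================================================
\section{}\label{app:chaos}

\subsection*{Proof of Theorem \ref{thm:chaos}}

(i) \textit{The derivative of the mutual information.} For $i\in S$, let $v_i^S(t)=\E[v_i(t)\,|\,X_S^t]$. Take as reference the system \eqref{eq:general} with $v=0$, in which the agents are independent. By the innovation theorem and Girsanov's theorem \cite[Ch.~7]{LS}, the relative entropy of the law of $X_S^t$ with respect to its reference law is
\[
\mathsf H_t(S)=\frac12\sum_{i\in S}\int_0^t\E|v_i^S|^2\,ds .
\]
For disjoint $S$ and $S'$, let $I_t(S,S')$ be the mutual information of $X_S^t$ and $X_{S'}^t$. The reference law is a product, so $I_t(S,S')=\mathsf H_t(S\cup S')-\mathsf H_t(S)-\mathsf H_t(S')$. Thus $I_0=0$, $I_t$ is absolutely continuous, and for almost every $t$
\begin{equation}\label{eq:dI}
\dot I_t(S,S')=\frac12\sum_{i\in S}\E|v_i^{S\cup S'}-v_i^S|^2+\frac12\sum_{i\in S'}\E|v_i^{S\cup S'}-v_i^{S'}|^2 .
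\end{equation}

(ii) \textit{A hierarchy of inequalities.} By orthogonality of conditional expectations, each expectation in \eqref{eq:dI} is at most $\ub^2$.

A better bound holds if $i\in S$ and $Obs_i\cap S'=\emptyset$. Put $S_i=S\cup Obs_i$, so that $v_i(t)$ is a function of $X^t_{S_i}$. Apply Pinsker's inequality to the conditional laws of $X^t_{S_i}$ given $X^t_{S\cup S'}$ and given $X_S^t$. With the chain rule, this yields
\[
\frac12\E|v_i^{S\cup S'}-v_i^S|^2\le\ub^2\,I\big(X^t_{S_i};X^t_{S'}\,\big|\,X^t_S\big)=\ub^2\big[I_t(S_i,S')-I_t(S,S')\big].
\]
On functions of disjoint pairs, define the Markov generator
\[
\mathcal GV(S,S')=\sum_{\substack{i\in S\\Obs_i\cap S'=\emptyset}}\big[V(S_i,S')-V(S,S')\big]
+\sum_{\substack{i\in S'\\Obs_i\cap S=\emptyset}}\big[V(S,S'_i)-V(S,S')\big].
\]
At most $\one_S^\top(\bA+\bA^\top)\one_{S'}$ indices are omitted from these two sums. Hence
\begin{equation}\label{eq:hier}
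\dot I_t\le\ub^2\Big[\mathcal GI_t+\tfrac12\one_S^\top(\bA+\bA^\top)\one_{S'}\Big].
\end{equation}

(iii) \textit{A supersolution.} Put $\bK_t=e^{\ub^2t\bA}e^{\ub^2t\bA^\top}$ and $\bM_t=\bK_t-\bI$. The matrix $\bM_t$ has nonnegative entries and satisfies
\[
\dot\bM=\ub^2(\bA\bM+\bM\bA^\top+\bA+\bA^\top),\qquad\bM_0=0 .
\]
Let $V_t(S,S')=\frac12\one_S^\top\bM_t\one_{S'}$. Since $\one_{S_i}-\one_S\le\one_{Obs_i}$ and $\sum_{i\in S}\one_{Obs_i}^\top=\one_S^\top\bA$, we have
\[
\mathcal GV_t\le\tfrac12\one_S^\top(\bA\bM_t+\bM_t\bA^\top)\one_{S'}.
\]
So $V_t$ satisfies \eqref{eq:hier} with the inequality reversed. The semigroup $e^{s\mathcal G}$ preserves nonnegativity, so $e^{\ub^2(T-t)\mathcal G}(V_t-I_t)$ is nondecreasing in $t$. It vanishes at $t=0$. For disjoint sets we conclude that
\begin{equation}\label{eq:MI}
2I_T(S,S')\le\one_S^\top\bK_T\one_{S'} .
\end{equation}

(iv) \textit{The variance.} For all $i$ and $j$,
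\[
\operatorname{Cov}(g_i,g_j)\le\big(\one_{O_i}^\top\bK_T\one_{O_j}\big)^{1/2}.
\]
If $O_i$ and $O_j$ are disjoint, this follows from Pinsker's inequality and \eqref{eq:MI}. Otherwise the right side is at least one. Average over $i$ and $j$, and use Jensen's inequality and $\sum_i\one_{O_i}^\top\le\one^\top(\bI+\bA)$. This gives \eqref{eq:var}.

Under A3, with $s=\ub^2dT$, the right side of \eqref{eq:var} is at most
\[
(1+d)\sqrt{\frac{\log N}N}\ \sum_{k\ge0}\frac{s^k(k+2)^2}{k!}\le(1+d)(s+3)^2e^s\sqrt{\frac{\log N}N}.
\]
The last assertion follows from $s\le(\alpha/2)\log N$. \hfill\IEEEQEDclosed

\subsection*{Proof of Proposition \ref{prop:gap}}

Let $\bar\mu$ be the state marginal of $\nu^N$, and fix $i$. Whatever control agent $i$ uses, the other agents are independent diffusions whose laws converge to their invariant laws. Hence
\[
\limsup_{t\to\infty}\E\dist(\mu_t^N,\bar\mu)\le N^{-1/2}+2/N .
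\]
The costs are equicontinuous. Replacing $\mu_t^N$ by $\bar\mu$ therefore changes $J_i^N$ by $o(1)$, uniformly over all data and controls.

After this replacement, $\pi_i$ has cost $\int L_i(x,u,\bar\mu)\,d\omega(\theta_i,\pi_i)$. Under an arbitrary control, It\^o's formula shows that every limit point of the expected time averaged state-input laws satisfies \eqref{eq:stat}. By Lemma \ref{lem:occ}(iii), the optimal cost is therefore $\rho(\theta_i,\bar\mu)$. The average over $i$ of the difference between these two costs is $G(\nu^N)$. \hfill\IEEEQEDclosed

%=====================================================================
\section{}\label{app:main}

\subsection*{Proof of Theorem \ref{thm:main}}

(a) Take any law of the stated duration and put $\bar\nu_F=\E_F\nu^N$. Its first marginal is $F$ and the constraints \eqref{eq:stat} are linear, so $\bar\nu_F\in\St(F)$. The conditional law of the feedbacks given $\theta_1,\dots,\theta_N$ does not depend on $F$. Consequently
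\[
\|\bar\nu_F-\bar\nu_{F'}\|_{TV}\le N\|F-F'\|_{TV}.
\]
By A2, $F\mapsto\bar\nu_F$ is a selection for each fixed $N$, and so $\max_FG(\bar\nu_F)\ge\e_*$.

Apply Theorem \ref{thm:chaos} with $\vartheta_i$ consisting of $\theta_i$ and the seed, with $v_i=B_iu_i$, and with the functions $\int g_r(\theta_i,\cdot)\,d\omega(\theta_i,\pi_i)$ for each test function $g_r$. It gives $\E_F\dist(\nu^N,\bar\nu_F)\to0$, uniformly over $F$ and over laws. Proposition \ref{prop:gap} and the uniform continuity of $G$ now yield
\[
\sup_F\E_F\Gamma^N\ge\max_FG(\bar\nu_F)-o(1)\ge\e_*-o(1).
\]
The argument allows agent $i$ to use $\vartheta_j$ for all $j\in O_i$.

(b) Choose the design parameters from Theorem \ref{thm:est} for an accuracy $\eta$. Write $o_\eta$ for any quantity that tends to zero, uniformly in $F$ and the graph, when first $N\to\infty$ and then $\eta\to0$.

In run $k$ of step (iii), put $c^{(k)}=\phi(2\kappa\chi_k(F)-1)$. Uniform continuity gives $\E\|s-c^{(k)}\one\|=o_\eta$. By Markov's inequality and Theorem \ref{thm:amp}, with probability $1-o_\eta$ every run ends with a sign $\sigma_k$ as described in that theorem. In particular $\sigma_k=-1$ if $\chi_k(F)=0$, and $\sigma_k=1$ if $\chi_k(F)\ge1/\kappa$.

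On this event let $k_*$ be the first $k$ with $\sigma_k=1$, or $\kappa$ if there is none. In the first case $\chi_{k_*}(F)>0$. In the second case $\chi_k(F)<1/\kappa$ for all $k<\kappa$, so again $\chi_{k_*}(F)>0$. Off the event, let $k_*$ be any index with this property. By Theorem \ref{thm:est}(ii), the expected fraction of agents with $k_i\ne k_*$ is $o_\eta$.

The draws in step (iv) are conditionally independent. So $\nu^N$ is within expected distance $N^{-1/2}$ of
\[
\frac1N\sum_i\delta_{\theta_i}\otimes\sum_lp_l^{k_i}(\hat F_i,\hat\theta_i)\,\omega(\theta_i,\pi^l).
\]
Replacing $(k_i,\hat F_i,\hat\theta_i)$ by $(k_*,F,\theta_i)$ changes this measure by $o_\eta$ in expected distance, since the plans are uniformly continuous. For each fixed index $k$ in place of $k_*$, the resulting measure is an average of independent terms with mean $\nu_F^{p^k}$. Summing the errors over the $\kappa$ indices, we obtain
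\[
\E\dist\big(\nu^N,\nu_F^{p^{k_*}}\big)\le o_\eta+(1+\kappa)N^{-1/2}.
\]
By \eqref{eq:plans} and Proposition \ref{prop:gap}, $\E_F\Gamma^N\le\e'+o_\eta$. This is at most $\e$ for a small fixed $\eta$ and all large $N$.

Each of the $\kappa-1$ amplifier runs lasts $(K+1)\delta\le8\eta_0^{-2}\lb^{-2}(1+(\log N)/d)$. All other steps have a duration independent of $N$ and $d$. This proves (b) with $C_0=8\eta_0^{-2}$.

(c) If $\e>\e_*$, then $\kappa(\e)=1$ and (b) gives $T_N(\e)\le C_\e$. Let $0<\e<\e_*$. The upper bound is again (b). For large $N$, A4 implies A3. Along the $N$ with $d\le\log N$, part (a) and the monotonicity of $\mathcal{E}_N$ give $T_N(\e)\ge\log N/(4\ub^2d)$ for large $N$. When $d>\log N$, the lower bound on $1+T_N(\e)$ is trivial.

(d) The hypotheses force $d=o(\log N)$, so (a) gives $\liminf\mathcal{E}_N(t_N)\ge\e_*$. For every $\e>\e_*$, part (b) gives $\mathcal{E}_N(t_N)\le\e$ as soon as $t_N\ge C_\e$ and $N\ge N_\e$. \hfill\IEEEQEDclosed

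%=====================================================================
\begin{thebibliography}{99}

\bibitem{HCM} M.~Huang, P.~E. Caines, and R.~P. Malham\'e, ``Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized $\e$-Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol.~2, 2007.

\bibitem{KC} A.~C. Kizilkale and P.~E. Caines, ``Mean field stochastic adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013; arXiv:1210.5493.

\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo, ``Learning in mean field games: The fictitious play,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~23, 2017.

\bibitem{GHXZ} X.~Guo, A.~Hu, R.~Xu, and J.~Zhang, ``Learning mean-field games,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{Perrin} S.~Perrin, J.~P\'erolat, M.~Lauri\`ere, M.~Geist, R.~Elie, and O.~Pietquin, ``Fictitious play for mean field games: Continuous time analysis and applications,'' in \emph{Proc. NeurIPS}, 2020.

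\bibitem{GL} X.~Guo and M.~Lauri\`ere, ``Optimization frameworks \& learning algorithms for discrete-time mean field games,'' arXiv:2611.01754, 2026.

\bibitem{YCGH} B.~Yardim, S.~Cayci, M.~Geist, and N.~He, ``Policy mirror ascent for efficient and independent learning in mean field games,'' in \emph{Proc. ICML}, 2023.

\bibitem{BA} P.~Benjamin and A.~Abate, ``Networked communication for decentralised agents in mean-field games,'' arXiv:2306.02766.

\bibitem{YGH} B.~Yardim, A.~Goldman, and N.~He, ``When is mean-field reinforcement learning tractable and relevant?'' in \emph{Proc. AAMAS}, 2024.

\bibitem{Lamport} L.~Lamport, ``Buridan's principle,'' \emph{Found. Phys.}, vol.~42, 2012.

\bibitem{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, ``Reproducibility in learning,'' in \emph{Proc. STOC}, 2022.

\bibitem{CMY} Z.~Chase, S.~Moran, and A.~Yehudayoff, ``Stability and replicability in learning,'' in \emph{Proc. FOCS}, 2023.

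\bibitem{CvD} H.~Carlsson and E.~van Damme, ``Global games and equilibrium selection,'' \emph{Econometrica}, vol.~61, 1993.

\bibitem{RTZ} O.~Rospuskova, O.~Tamuz, and J.~Zhang, ``Local global games and network common learning,'' arXiv:2607.28821, 2026.

\bibitem{MPPS} J.~Milionis, C.~Papadimitriou, G.~Piliouras, and K.~Spendlove, ``An impossibility theorem in game dynamics,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~120, 2023.

\bibitem{SFJP} A.~Soleymani, G.~Farina, P.~Jaillet, and G.~Piliouras, ``Homological barriers to stable learning of first-order Nash equilibria,'' arXiv:2611.11693, 2026.

\bibitem{Lacker} D.~Lacker, ``Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions,'' \emph{Probab. Math. Phys.}, vol.~4, 2023.

\bibitem{LYZ} D.~Lacker, L.~C. Yeung, and F.~Zhou, ``Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation,'' arXiv:2409.08882.

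\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.

\bibitem{Doerr} B.~Doerr, L.~A. Goldberg, L.~Minder, T.~Sauerwald, and C.~Scheideler, ``Stabilizing consensus with the power of two choices,'' in \emph{Proc. SPAA}, 2011.

\bibitem{Clementi} A.~Clementi, L.~Gual\`a, E.~Natale, F.~Pasquale, G.~Scornavacca, and L.~Trevisan, ``Consensus needs broadcast in noiseless models but can be exponentially easier in the presence of noise,'' arXiv:1807.05626.

\bibitem{Schwarz} A.~S. Schwarz, ``The genus of a fiber space,'' \emph{Amer. Math. Soc. Transl. Ser.~2}, vol.~55, 1966.

\bibitem{KS} T.~G. Kurtz and R.~H. Stockbridge, ``Existence of Markov controls and characterization of optimal Markov controls,'' \emph{SIAM J. Control Optim.}, vol.~36, 1998.

\bibitem{Ostrand} P.~A. Ostrand, ``Dimension of metric spaces and Hilbert's problem 13,'' \emph{Bull. Amer. Math. Soc.}, vol.~71, 1965.

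\bibitem{CGJ} N.~Cook, L.~Goldstein, and T.~Johnson, ``Size biased couplings and the spectral gap for random regular graphs,'' \emph{Ann. Probab.}, vol.~46, 2018.

\bibitem{TY} K.~Tikhomirov and P.~Youssef, ``The spectral gap of dense random regular graphs,'' \emph{Ann. Probab.}, vol.~47, 2019.

\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed. Springer, 2001.

\end{thebibliography}
\end{document}
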